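# Nearly Instance-Optimal Sampling for Entropy Bandits on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples sequentially from $N$ unknown distributions on $k$ symbols and aims to spend its $n$ rounds on the one of largest entropy. Known regret bounds grow linearly with the alphabet or support size, and have been matched by lower bounds only for binary sources. We determine the best possible regret instance by instance, up to a factor $O(\ln^7 n)$ that does not depend on $k$, $N$ or the gaps. The cost of a suboptimal source is the number of observations needed to distinguish it, without the names of the symbols, from each distribution that would be optimal. One index policy meets this bound on all instances and also attains the Burnetas–Katehakis constant. Once the horizon is polynomially large, and provided the best entropy is at most $\ln(k/2)$, a matching lower bound holds even for policies tailored to the instance. The results extend to all Rényi entropies of finite positive order and to support size. They also give a nearly instance-optimal sequential test for every entropy threshold.

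**Keywords:** Multi-armed Bandits, Entropy, Large Alphabets, Instance Optimality, Upper Confidence Bound

## 1 Introduction and Summary

Let $\mathcal P$ be the set of probability distributions on $\{1,\dots,k\}$, $k\ge2$. Let $\mathcal F\subset\mathcal P$ be a known closed family, and let $s:\mathcal F\to\mathbb R$ be a continuous score. Both $\mathcal F$ and $s$ are assumed invariant under renaming of the symbols. A learner faces $N\ge2$ sources, or bandits, with unknown distributions $p_1,\dots,p_N\in\mathcal F$. In each of $n\ge2$ rounds it picks a bandit and sees one independent draw from it.

The main example is $\mathcal F=\mathcal P$ with the Shannon entropy as score. This is the informational bandit problem of Weinberger and Yemini [18], in which a symbol $x$ drawn from bandit $i$ earns the unobserved reward $-\ln p_i(x)$. Their policies add a bias correction and a confidence width to the empirical entropy. For a constant gap, their bounds are at least linear in the size of the alphabet, or of the support when that is estimated. They compare these bounds with a lower bound for binary sources.

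For large alphabets the optimal regret has, to our knowledge, remained open. The classical asymptotic theory does not settle it. In the example of Section 6, a suboptimal source has $S$ symbols and the horizon is polynomial in $S$. The Lai–Robbins term is polylogarithmic in $S$, while the optimal regret is $S^{2/3+o(1)}$.

Write $s^*=\max_i s(p_i)$ and $\Delta_i=s^*-s(p_i)$. Let $T^i_\pi(n)$ be the number of times a possibly randomized policy $\pi$ samples bandit $i$. Its regret is
$$R_\pi(n)=\sum_i\Delta_i\,\mathbb E\,T^i_\pi(n).$$
Call $\pi$ *$R$-safe* if $R_\pi(n)\le R$ on every instance in $\mathcal F^N$. Since the score ignores names, we regard an instance as given up to renaming. We write $\bar{\mathbb E}$ and $\bar R_\pi(n)$ for expectations that also average over independent uniform renamings of the $N$ sources.

Our benchmark is the best safe policy for the given instance. It may be designed with knowledge of every sorted probability vector, and so of the best bandit. For entropy, we identify numbers $M_i$ and one policy $\pi^*$ such that
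$$R_{\pi^*}(n)\ \le\ C\ln^7 n\sum_{i:\Delta_i>0}\Delta_iM_i\ \le\ 8C\ln^7 n\cdot\bar R_\pi(n).\tag{1}$$
The first inequality always holds. The second holds for every $n^{2/3}$-safe $\pi$ when $s^*\le\ln(k/2)$ and $n\ge(64\max_iM_i)^3$. In the remaining cases, the lower bound holds with $s^*$ shifted by $4n^{-1/3}$ and the $M_i$ capped at $n/2$. The exponent 7 is not claimed to be sharp. The policy uses the horizon, and we do not give an efficient way to compute its index.

Section 2 defines $M_i$, states the lower bound (Theorem 1), and shows that an index policy attains it under two conditions on its confidence sets (Theorem 2). Section 3, the core of the paper, constructs such sets. We then treat i) Shannon and Rényi entropies in Section 4, ii) support size in Section 5, and iii) two explicit evaluations of the bound in Section 6.

Asymptotically optimal allocation goes back to Lai and Robbins [14] and Burnetas and Katehakis [7]. Cowan and Katehakis [9] give the asymptotic lower bound for general scores, and the index that maximizes a score over a Kullback–Leibler ball. We use both for the asymptotic part of our results. Finite-horizon lower bounds for means are studied in [10], and identification of the bandit of largest entropy in [16]. Estimating entropy to constant accuracy takes order $k/\ln k$ samples in the worst case [17, 12, 19], so the worst-case guarantees of optimal estimators would remove only a logarithm from the dependence on $k$.

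Comparison with a procedure that knows the instance up to renaming comes from Acharya et al. [1, 2]. For closeness testing, they show that an instance of difficulty $M$ can be handled with about $M^{3/2}$ samples, and that about $M^{7/6}$ can be necessary. The closest result to ours is that of Blanc, Canonne and Waingarten [6], who detect departures from the uniform distribution with polylogarithmic overhead. That is the case $\rho=\ln k$ of our test of "entropy at least $\rho$". The likelihood threshold of Section 3 is the counting device of [1, 3], and its restriction to small counts appears in [8, 11]. Lemma 3 is a variant of the Bernoulli factories of [15]. What is new in the proof is the treatment of frequent symbols, which loses neither a power of $M$ nor any entropy.

## 2 Optimality and the Profile of a Sample

The *profile* of a sample is the multiset of its nonzero symbol counts. Let $d_m(p,q)$ be the total variation distance between the laws of the profiles of $m$ draws from $p$ and from $q$. Define
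$$\mathbb M_p(\rho)=\min\{m\ge0:\ d_m(p,q)\ge1/4\ \text{ for all }q\in\mathcal F\text{ with }s(q)\ge\rho\},\tag{2}$$
with $\min\emptyset=\infty$. This is non-increasing in $\rho$, and is at least 1 whenever such a $q$ exists. For a suboptimal bandit, put $M_i=\mathbb M_{p_i}(s^*)$. Writing $\mathbf I$ for the Kullback–Leibler divergence, the classical counterpart of $M_i$ is $1/D_i$, where
$$D_i=\min\{\mathbf I(p_i,q):q\in\mathcal F,\ s(q)\ge s^*\}.$$

### 2.1 The Lower Bound

**Theorem 1.** *Let $\pi$ be $R$-safe with $R>0$, put $\epsilon=4R/n$, and let bandit $i$ be suboptimal. Then*
$$\bar{\mathbb E}\,T^i_\pi(n)\ge\tfrac14\min\{\mathbb M_{p_i}(s^*+\epsilon),\ n/2\}.\tag{3}$$
*Suppose further that each $q\in\mathcal F$ with $s(q)\ge s^*$ is within total variation $\eta$ of some $q'\in\mathcal F$ with $s(q')\ge s^*+\epsilon$. Then*
$$\bar{\mathbb E}\,T^i_\pi(n)\ge\tfrac18\min\{M_i,\ n/2,\ 1/(8\eta)\}.\tag{4}$$

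The argument is a change of measure and is deferred to the Appendix.

**Remark 1.** The shift in (3) rarely matters. The function $g(\rho)=\log_2\max\{1,\min(\mathbb M_{p_i}(\rho),n)\}$ is non-increasing with values in $[0,\log_2n]$, so $\int(g(\rho)-g(\rho+\epsilon))\,d\rho\le\epsilon\log_2n$. Thus the shift changes $2^g$ by more than a factor 2 only on a set of values of $s^*$ of measure at most $\epsilon\log_2n$.

### 2.2 Attaining the Bound

Consider integers $\ell\ge40$ and $1\le t\le e^{\ell/4}$. A *confidence rule* uses $8\ell t$ observations and auxiliary randomness to produce a closed set $\mathcal C_{t,\ell}\subset\mathcal P$. We ask for two properties, for all such $t$ and $\ell$.

* **Condition C1:** If the observations come from $p$, then $\mathbb P(p\notin\mathcal C_{t,\ell})\le2e^{-\ell/4}$.
* **Condition C2:** There is a constant $A\ge1$ such that, for every realization of the set, $p,q\in\mathcal F\cap\mathcal C_{t,\ell}$ implies $t\le A\ell^6\,\mathbb M_p(s(q))$.

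Condition C2 is the demanding one. Definition (2) permits a different test for each pair $(p,q)$, and one set has to do nearly as well as all these tests at once.

Fix $\ell=40+\lceil8\ln n\rceil$. For each bandit and each power of two $t$ with $8\ell t\le n$, apply the rule once to its first $8\ell t$ observations. Let $\mathcal C^i(T)$ be the last of these sets available from $T$ observations, or $\mathcal P$ if $T<8\ell$. With $\hat p^i_T$ the empirical distribution, define
$$\mathcal K^i(T)=\{q:\ T\,\mathbf I(\hat p^i_T,q)\le\ln n+(k+2)\ln(T+1)\},$$
$$u_i(T)=\max\{s(q):q\in\mathcal F\cap\mathcal C^i(T)\cap\mathcal K^i(T)\}.$$
The maximum is over a compact set, and is $-\infty$ if that set is empty.

**Policy $\pi^*$ (UCB-PROFILE)**

i) Sample each bandit once, as far as the horizon allows.

ii) In each later round, sample a bandit maximizing $u_i(T_i)$, where $T_i$ is its current number of observations.

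**Theorem 2.** *Under Conditions C1 and C2, every suboptimal bandit of every instance satisfies*
$$\mathbb E\,T^i_{\pi^*}(n)\le16A\ell^7M_i+5,\qquad\limsup_{n\to\infty}\frac{\mathbb E\,T^i_{\pi^*}(n)}{\ln n}\le\frac1{D_i}.$$

**Proof.** Draw all observations and auxiliary variables in advance, and fix an optimal bandit $i^*$. Let $E$ be the event that $p_j\in\mathcal C^j(T)\cap\mathcal K^j(T)$ for $j\in\{i,i^*\}$ and all $1\le T\le n$. Each application of the rule fails with probability at most $n^{-2}$. By the method of types, $\mathbb P(T\,\mathbf I(\hat p^j_T,p_j)>z)\le(T+1)^ke^{-z}$. Hence $\mathbb P(E^c)\le4/n$, and $E^c$ contributes at most 4 to the expectation.

On $E$, the index of $i^*$ never falls below $s^*$. If step ii) selects $i$ when it has $T$ observations, then some $q\in\mathcal F\cap\mathcal C^i(T)\cap\mathcal K^i(T)$ has $s(q)\ge s^*$. Either $T<8\ell$, or the current $t$ satisfies $T<16\ell t$ and, by C2, $t\le A\ell^6M_i$. This gives the first bound.

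For the second, take $0<D<D_i$. By compactness and lower semicontinuity of $\mathbf I$, there is a neighborhood of $p_i$ on which $\mathbf I(\cdot,q)>D$ for all $q\in\mathcal F$ with $s(q)\ge s^*$. The expected number of $T$ for which $\hat p^i_T$ lies outside it is finite. For every other $T$ as above, $TD\le\ln n+(k+2)\ln(T+1)$, which forces $T\le(1+o(1))\ln n/D$. Let $D\uparrow D_i$. ∎

### 2.3 Sequential Tests

**Corollary 1.** *Assume C1 and C2, and fix $\rho\le\max_{\mathcal F}s$ and $\delta\in(0,1)$. There is a sequential test with the following guarantee, which holds with probability at least $1-\delta$ under each $p\in\mathcal F$. If $s(p)\ge\rho$, it never stops. Otherwise it stops within $CM\ln^7(2M/\delta)$ observations, where $M=\mathbb M_p(\rho)$ and $C$ depends only on $A$.*

**Proof.** For $j\ge0$, use $t_j=2^j$ and $\ell_j=40+\lceil4\ln(2^{j+2}/\delta)\rceil$. Stop when $\mathcal C_{t_j,\ell_j}$ contains no $q\in\mathcal F$ with $s(q)\ge\rho$. With probability at least $1-\delta$, all these sets contain $p$. On that event the test cannot stop if $s(p)\ge\rho$. Otherwise, by C2, it stops by the first $j$ with $t_j>A\ell_j^6M$. ∎

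## 3 Confidence Sets from Short Summaries

Fix $a\in(0,\infty)$. Let $H_a(q)=(1-a)^{-1}\ln\sum_xq_x^a$ be the Rényi entropy, with $H_1$ the Shannon entropy. Put
$$\gamma=4^{|a-2|},\qquad\kappa=100\gamma,\qquad B=(4000\kappa)^2\ell^3.$$

A statistic with few possible values gives a test that suits all alternatives: reject a distribution if it makes the observed value very unlikely. The whole profile has too many values for this. We therefore divide the alphabet into a few cells. On cells of rare symbols, or of nearly equal frequencies, a short summary captures the profile. On the remaining cells we test only mass and entropy, and use the spread of the frequencies to correct the small errors that are left.

### 3.1 The Construction

Take $\ell+1$ consecutive batches of observations, with independent Poisson($t$) sizes. If their total exceeds $8\ell t$, output the empty set. Let $Y^j_x$ be the count of symbol $x$ in batch $j=0,\dots,\ell$, and write $c_x=Y^0_x$.

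**Cells.** The symbols with $c_x<B$ form the *light* cell. The others are *heavy*, and are grouped into classes $2^r\le c_x<2^{r+1}$. Starting with $G$ equal to a class, compute
$$w=|G|,\qquad c=\frac1w\sum_{x\in G}c_x,\qquad V=\frac1c\sum_{x\in G}(c_x-c)^2.$$
If $V\ge\kappa^2\ell w$, declare $G$ a *spread* cell with center $c$. Otherwise, more than half its symbols satisfy $|c_x-c|\le\kappa\sqrt{2\ell c}$. Declare these a *flat* cell with center $c$, and repeat on the rest, if any. In both kinds of cell, $c\ge B$ and $c/2\le c_x\le2c$.

**Signs.** For heavy $x$, put $z_x=c$ if its cell is flat and $z_x=c_x$ if its cell is spread. Let $b_x=4\kappa\sqrt{\ell z_x}$, so that $b_x\le z_x/1000$. For $j=1,\dots,\ell$, independently draw $\xi^j_x\in\{-1,1\}$ with conditional mean $(Y^j_x-z_x)/b_x$, clipped to $[-1,1]$. Note that
$$|\sqrt y-\sqrt{c_x}|\le2\sqrt\ell\ \Longrightarrow\ |y-c_x|\le5\sqrt{\ell c_x}\ \Longrightarrow\ |y-z_x|\le b_x/2.\tag{5}$$
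For a vector $\mu$ with $|\mu_x-z_x|\le b_x/2$ at the heavy symbols, *ideal signs for $\mu$* are independent signs $\xi_x^j$ with means exactly $(\mu_x-z_x)/b_x$.

**Estimates on a spread cell.** Define $\varphi$ by $\varphi(c)=\varphi'(c)=0$ and $\varphi''(y)=c^{-1}(y/c)^{a-2}$. On $[c/4,4c]$,
$$\frac{(y-c)^2}{2\gamma c}\le\varphi(y)\le\frac{\gamma(y-c)^2}{2c},\qquad|\varphi'(y)|\le\frac{\gamma|y-c|}c.\tag{6}$$
Put $F(\mu)=\sum_{x\in G}\varphi(\mu_x)$. We estimate the mass of the cell, and estimate $F$ by a Taylor expansion about the counts of batch 0:
$$\hat S=\sum_{x\in G}(c_x+b_x\xi^1_x),\qquad\hat F=\sum_{x\in G}\sum_{j=0}^\ell\frac{\varphi^{(j)}(c_x)}{j!}\,b_x^j\,\xi^1_x\cdots\xi^j_x.$$

**Tests.** The set $\mathcal C_{t,\ell}$ consists of those $q\in\mathcal P$ for which $\mu=tq$ passes the following tests, in order.

* **T1.** $|\sqrt{\mu_x}-\sqrt{c_x}|\le\sqrt\ell$ for every $x$.
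* **T2.** On the light cell, independent Poisson($\mu_x$) counts reproduce the multiset of the $Y^1_x$ with probability at least $e^{-3B\ell}$.
* **T3.** On each flat cell, ideal signs for $\mu$ reproduce the multiset of the numbers $h_x=\#\{j:\xi^j_x=1\}$ with probability at least $e^{-2\ell^2}$.
* **T4.** On each spread cell, $|\sum_{x\in G}\mu_x-\hat S|\le\kappa^2\ell\sqrt{cw}$ and $|F(\mu)-\hat F|\le\kappa^2\ell\sqrt V$.

This set is closed. If $\mu$ passes T1, its ideal signs exist by (5), and for heavy $x$,
$$|\mu_x-c_x|\le3\sqrt{\ell c_x}\le c_x/2.\tag{7}$$
The heavy counts then sum to at most $2t$, so there are at most $t/\ell$ heavy symbols. There are at most $\log_2(2t)\le\ell/2$ classes, each with at most $\log_2(2t)$ cells. Hence there are at most $\ell^2$ cells in all.

### 3.2 Coverage

**Proposition 1.** *The rule satisfies Condition C1.*

**Proof.** We use two estimates, both proved in the Appendix.

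**Lemma 1.** *If $Y\sim\mathrm{Poisson}(\lambda)$, then $\mathbb P(|\sqrt Y-\sqrt\lambda|>\sqrt\ell)\le2\min(1,\lambda)e^{-\ell}$.*

**Lemma 2.** *If $\mu=tq$ passes T1 and the signs are ideal for $\mu$, then $\mu$ fails T4 on a given spread cell with probability at most $4e^{-\ell}$.*

Let $\lambda=tp$. Imagine the batches drawn without a cap, so that the $Y^j_x$ are independent Poisson($\lambda_x$) variables. The cap is exceeded with probability at most $\exp((e-1)(\ell+1)t-8\ell t)\le e^{-\ell}$. By Lemma 1, except with probability $4te^{-\ell}$, we have $|\sqrt{Y^j_x}-\sqrt{\lambda_x}|\le\sqrt\ell$ for all $x$ and $j\in\{0,1\}$. In particular, T1 holds. Condition on a batch 0 for which it holds. This fixes the cells.

Outside the exceptional events just described, the light counts $Y^1_x$ are at most $2B$ and sum to at most $8\ell t$. At most $(8\ell t+1)^{2B}\le e^{2B\ell}$ multisets have this form. Those of probability below $e^{-3B\ell}$ therefore have total probability at most $e^{-\ell}$.

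For heavy $x$, put $W=(Y^j_x-z_x)/b_x$. By (5), $\mathbb EW^2\le1/4+\lambda_x/b_x^2\le1/2$ and $\mathbb P(|W|>1)\le2e^{-\ell}$. By Cauchy–Schwarz, clipping changes the mean of $W$ by at most $e^{-\ell/2}$. There are at most $t$ signs, and they are independent. They can thus be coupled to equal ideal signs for $\lambda$, except with probability $te^{-\ell/2}$.

The multiset in T3 has at most $(t+1)^{\ell+1}\le e^{\ell^2}$ values. So, for ideal signs, each flat cell fails with probability at most $e^{-\ell^2}$. Lemma 2 covers the spread cells. The total failure probability is at most
$$(1+4t+4\ell^2)e^{-\ell}+te^{-\ell/2}\le2e^{-\ell/4}.\qquad∎$$

### 3.3 Sharpness

Two members of $\mathcal C_{t,\ell}$ may be easy to tell apart, because little is tested on spread cells. However, one of them can be replaced, at no loss of entropy, by a distribution that is hard to tell from the other.

**Proposition 2.** *There is a constant $A\ge1$, depending only on $a$, with the following property. For any $p,q\in\mathcal C_{t,\ell}$ there is $\tilde q\in\mathcal P$ such that:*

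i) *$H_a(\tilde q)\ge H_a(q)$;*

ii) *for each $x$, either $\tilde q_x=q_x$, or both $q_x>0$ and $t\tilde q_x\ge B/4$;*

iii) *every $m$ with $d_m(p,\tilde q)\ge1/4$ satisfies $t\le A\ell^6m$.*

**Proof.** The data and the cells are fixed throughout. Put $\lambda=tp$ and $\mu=tq$. We construct $\tilde\mu=t\tilde q$, taking $\tilde\mu=\mu$ on the light and flat cells.

For discrete laws, write $\operatorname{Aff}(P,Q)=\sum_\omega\sqrt{P(\omega)Q(\omega)}$. Affinity multiplies over independent components, does not decrease under a common random map, and is at least $\sum_\omega\min(P(\omega),Q(\omega))$. Let $\theta=\ell/B$. The *affinity of a cell* will mean the affinity between the multisets of fresh independent Poisson counts on that cell, with means $\theta\lambda_x$ and $\theta\tilde\mu_x$ respectively.

*The light cell.* By T2, one multiset has probability at least $e^{-3B\ell}$ under both $\lambda$ and $\mu$. Thinning each count with retention probability $\theta$ is a random map on multisets. The affinity of this cell is therefore at least $e^{-3B\ell}$.

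*A flat cell.* The next lemma converts signs into Poisson counts. Its upper bound is multiplicative, which lets us apply it on an event of very small probability. Write $P_\nu$ for the Poisson($\nu$) mass function.

**Lemma 3.** *Let $\nu\ge\ell$ and $\beta=10^{-3}/\sqrt{\nu\ell}$. There are weights $K(y\mid h)\ge0$, for integers $y\ge0$ and $0\le h\le\ell$, such that $\sum_yK(y\mid h)\ge1-3e^{-\ell/2}$ for every $h$. Moreover, if $|u|\le1/2$ and $h\sim\mathrm{Binomial}(\ell,(1+u)/2)$, then*
$$\mathbb E\,K(y\mid h)\le(1+e^{-\ell})P_{\nu(1+\beta u)}(y)\quad\text{for all }y.$$

Its proof is in the Appendix. Apply it with $\nu=\theta c$ and $\beta=4\kappa\sqrt{\ell/c}=b_x/c$, which satisfy the hypotheses by the choice of $B$. For $u_x=(\mu_x-c)/b_x$ we have $\nu(1+\beta u_x)=\theta\mu_x$. The cell has at most $e^{\ell/4}$ symbols, so under ideal signs for $\mu$,
$$\mathbb E\prod_xK(y_x\mid h_x)\le2\prod_xP_{\theta\mu_x}(y_x).\tag{8}$$

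Push the measure $\prod_xK(\cdot\mid h_x)$ forward to multisets of counts. The result depends only on the multiset of the $h_x$, and has mass at least $1/2$. Let $\Lambda$ be this measure for the observed multiset. Keep only that outcome in the expectation in (8), and use T3. It follows that the law of the multiset of Poisson($\theta\mu_x$) counts dominates $\frac12e^{-2\ell^2}\Lambda$. The same holds for $\lambda$, with the same $\Lambda$. The affinity of the cell is thus at least $\frac14e^{-2\ell^2}$.

*A spread cell $G$.* We construct $\tilde\mu$ on $G$ so that
$$\sum_G\tilde\mu_x=\sum_G\mu_x,\qquad F(\tilde\mu)\le F(\mu),\qquad\sum_G\big(\sqrt{\lambda_x}-\sqrt{\tilde\mu_x}\big)^2\le9\kappa^6\ell^2.\tag{9}$$
Put $\alpha=\kappa^3\ell/\sqrt V$. If $\alpha>1$, then $w\le V/(\kappa^2\ell)<\kappa^4\ell$. In that case $\tilde\mu=\mu$ works, since T1 bounds each term of the last sum by $4\ell$.

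Suppose $\alpha\le1$. Write $\|v\|^2=c^{-1}\sum_Gv_x^2$, treat scalars as constant vectors, and let $\bar\lambda,\bar\mu$ be the averages over $G$. By (7), each $\lambda_x$ lies in $[c/4,4c]$, and
$$\|\lambda-(c_x)_{x\in G}\|\le5\sqrt{\ell w}\le5\sqrt V/\kappa.$$
Consequently,
$$\sqrt V/2\le\|\lambda-c\|\le2\sqrt V,\qquad\|\bar\lambda-c\|\le5\sqrt V/\kappa,\qquad F(\lambda)\ge\frac V{8\gamma},$$
where the last bound uses (6). Both $\lambda$ and $\mu$ pass T4, so
$$\|\bar\mu-\bar\lambda\|\le2\kappa^2\ell,\qquad F(\lambda)\le F(\mu)+2\kappa^2\ell\sqrt V.$$
Now shrink $\lambda$ toward a constant:
$$y=\bar\lambda+\frac{\bar\mu-\bar\lambda}\alpha,\qquad\tilde\mu_x=(1-\alpha)\lambda_x+\alpha y.$$
The first part of (9) is immediate. Also $\|y-c\|\le7\sqrt V/\kappa$. Since $V\le wc$, this gives $|y-c|\le7c/\kappa$, so $y$ and all the $\tilde\mu_x$ lie in $[c/4,4c]$. By (6),
$$w\varphi(y)\le\frac{49\gamma V}{2\kappa^2}\le\frac V{16\gamma}.$$
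Convexity of $\varphi$ now yields
$$F(\tilde\mu)\le F(\lambda)-\alpha\big(F(\lambda)-w\varphi(y)\big)\le F(\lambda)-\frac{\kappa^3\ell\sqrt V}{16\gamma}\le F(\mu),$$
because $\kappa/(16\gamma)>2$. Finally,
$$\sum_G\big(\sqrt{\lambda_x}-\sqrt{\tilde\mu_x}\big)^2\le\|\lambda-\tilde\mu\|^2=\alpha^2\|\lambda-y\|^2\le9\alpha^2V=9\kappa^6\ell^2.$$
This proves (9). As $\operatorname{Aff}(P_\nu,P_{\nu'})=\exp(-(\sqrt\nu-\sqrt{\nu'})^2/2)$ and $\theta\le1$, the affinity of the cell is at least $e^{-9\kappa^6\ell^2}$.

*Combining the cells.* Every cell keeps its mass, so $\tilde q=\tilde\mu/t$ is a distribution. Claim ii) follows from (7) and the bound $\tilde\mu_x\ge c/4$ on the modified cells.

Let $\psi(y)=y\ln y$ if $a=1$, and $\psi(y)=y^a/(a(a-1))$ otherwise. Then $H_a(q)$ is a decreasing function of $\sum_x\psi(tq_x)$. On each spread cell, $\varphi$ is a positive multiple of $\psi$ plus an affine function. Hence the first two parts of (9) give i).

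Let $\mathcal A(v)$ be the affinity between the profiles of samples of Poisson($v$) size from $p$ and from $\tilde q$. The cell multisets are independent and determine the profile. There are at most $\ell^2$ cells, and $B\ell=O(\ell^4)$, so
$$\mathcal A(\theta t)\ge e^{-C\ell^4}\tag{10}$$
with $C$ depending only on $a$.

Suppose $d_m(p,\tilde q)\ge1/4$. The profile affinity for $m$ draws is then at most $\sqrt{1-1/16}\le31/32$. The same bound holds for more draws, since deleting random observations is a random map on profiles. A Poisson($4m$) variable is at least $m$ with probability at least $1/2$, by Chebyshev's inequality. As the profile determines the sample size, $\mathcal A(4m)\le63/64$.

Put $r=\lfloor\theta t/(4m)\rfloor$. Splitting every count multinomially turns the profile of a Poisson($\theta t$) sample into the profiles of $r$ independent Poisson($4m$) samples. Thus $\mathcal A(\theta t)\le(63/64)^r$, and (10) gives $r\le64C\ell^4$. Since $1/\theta=(4000\kappa\ell)^2$,
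$$t\le4m(r+1)/\theta\le A\ell^6m.\qquad∎$$

## 4 The Entropy Model: Shannon and Rényi Scores

In this section $\mathcal F=\mathcal P$ and $s=H_a$, and $\pi^*$ uses the rule of Section 3.

**Theorem 3.** *There is a constant $C$, depending only on $a$, such that for all $k$, $N$, $n$ and every instance,*
$$R_{\pi^*}(n)\le C\ln^7n\sum_{i:\Delta_i>0}\Delta_iM_i.$$
*If $s^*\le\ln(k/2)$ and $n\ge(64M_i)^3$ for every suboptimal $i$, then each $n^{2/3}$-safe policy $\pi$ satisfies*
$$\bar R_\pi(n)\ge\frac18\sum_{i:\Delta_i>0}\Delta_iM_i.$$
*Moreover, $\limsup_n\mathbb E\,T^i_{\pi^*}(n)/\ln n\le1/D_i$ for every suboptimal $i$.*

**Proof.** Proposition 1 is Condition C1. For C2, let $p,q\in\mathcal C_{t,\ell}$ and suppose $m=\mathbb M_p(H_a(q))$ is finite. By Proposition 2 i) and definition (2), $d_m(p,\tilde q)\ge1/4$. Part iii) then gives $t\le A\ell^6m$. Theorem 2 yields both upper bounds.

For the lower bound, let $H_a(q)\ge s^*$ and $q'=(1-\eta)q+\eta U$, with $U$ uniform on the alphabet and $0<\eta\le1$. We claim that $H_a(q')\ge s^*+\eta/2$. For $a\le1$, this follows from concavity of $H_a$ and $\ln k-s^*\ge\ln2$. For $a>1$, put $\sigma=1-1/a$, so that the $a$-norm is $\|q\|_a=e^{-\sigma H_a(q)}$. Then
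$$\|q'\|_a\le e^{-\sigma s^*}(1-\eta+\eta2^{-\sigma})\le e^{-\sigma s^*}(1-\eta\sigma/2)\le e^{-\sigma(s^*+\eta/2)}.$$
Apply (4) with $\epsilon=4n^{-1/3}$ and $\eta=2\epsilon$. By the assumption on $n$, the minimum in (4) equals $M_i$. ∎

**Remark 2.** The asymptotic constant is optimal when $s^*<\ln k$. The lower bound of [7], in its form for general scores [9], concerns policies that make $o(n^\delta)$ suboptimal choices in expectation, for every $\delta>0$ and every instance. It states that
$$\liminf_n\frac{\mathbb E\,T^i_\pi(n)}{\ln n}\ge\frac1{\inf\{\mathbf I(p_i,q):H_a(q)>s^*\}}.$$
The infimum equals $D_i$. Indeed, mixing in $\eta U$ makes the entropy constraint strict and raises the divergence by at most $-\ln(1-\eta)$.

## 5 Maximizing Support Size

Now let $s(p)$ be the number of symbols of positive probability. Let $\mathcal F$ consist of the distributions whose positive probabilities are all at least $1/k$. The policy $\pi^*$ uses the rule of Section 3 with $a=1$.

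**Theorem 4.** *There is an absolute constant $C$ such that $R_{\pi^*}(n)\le C\ln^7n\sum_{i:\Delta_i>0}\Delta_iM_i$ on every instance. If $s^*<k\le n$, then each $(n/4)$-safe policy $\pi$ satisfies*
$$\bar R_\pi(n)\ge\frac1{C\ln k}\sum_{i:\Delta_i>0}\Delta_iM_i.$$

**Proof.** For the upper bound, only C2 needs checking. Let $p,q\in\mathcal F\cap\mathcal C_{t,\ell}$.

If $t>4k\ell$, every positive entry of $tp$ or $tq$ exceeds $4\ell$. Test T1 gives $|\sqrt{tp_x}-\sqrt{tq_x}|\le2\sqrt\ell$, so the supports agree and $\mathbb M_p(s(q))=\infty$.

If $t\le4k\ell$, then $B/4\ge t/k$. By Proposition 2 ii), $\tilde q$ lies in $\mathcal F$ and has the same support as $q$. Part iii) gives C2.

For the lower bound, use (4) with $\epsilon=1$. If $q\in\mathcal F$ has exactly $s^*$ symbols, its total mass in excess of the floors $1/k$ is $1-s^*/k\ge1/k$. We can move $1/k$ of it to a new symbol, so $\eta=1/k$ is admissible. Hence $\bar{\mathbb E}\,T^i_\pi(n)\ge\frac18\min(M_i,k/8)$. Finally, $M_i\le\lceil k\ln(4k)\rceil$, because that many draws reveal the whole support with probability at least $3/4$. ∎

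## 6 Two Examples of Entropy Bandits

Throughout this section, $s=H_1$ and $\mathcal F=\mathcal P$. The letters $c_0$ and $C$ denote positive absolute constants.

### 6.1 The Worst Case

The empirical entropy of $m$ draws is a function of the profile. Its mean squared error is at most $C(k^2/m^2+\ln^2k/m)$ for every distribution [13]. Chebyshev's inequality therefore gives
$$M_i\le C\Big(\frac k{\Delta_i}+\frac{\ln^2k}{\Delta_i^2}\Big).$$
Bandits with $\Delta_i\le\sqrt{N/n}\,\ln k$ contribute at most $\sqrt{Nn}\,\ln k$ to the regret. Applying Theorem 2 to the others gives
$$R_{\pi^*}(n)\le C\ln^7n\,\big(Nk+\sqrt{Nn}\,\ln k\big).$$
Thus $\pi^*$ is itself $n^{2/3}$-safe once $n$ exceeds a fixed polynomial in $N$ and $k$. It then belongs to the class with which (1) compares it.

### 6.2 A Uniform Source of Unknown Support

The next computation uses the pair and triple collision counts that underlie generalized uniformity testing [5].

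**Proposition 3.** *Let $p$ be uniform on $S$ symbols, where $S$ is a sufficiently large multiple of 4, and let $k\ge2S^2$. Then*
$$\tfrac12S^{2/3}\le\mathbb M_p(\ln S+1)\le CS^{2/3}\ln^2k.$$

**Proof.** Write $Q_r(q)=\sum_xq_x^r$.

For the lower bound, let $q$ give mass $2/S$ to each of $S/4$ symbols, and mass $1/(2S^2)$ to each of $S^2$ others. Then $H_1(q)=\frac32\ln S$, $Q_2(q)=1/S+1/(4S^2)$ and $Q_3(q)\le3/S^2$. Take $m\le S^{2/3}/2$. The probabilities under $p$ and $q$ that some symbol occurs three times sum to at most $4m^3/(6S^2)\le1/12$.

Without triples, the profile is determined by the number of equal pairs. By the Chen–Stein bound [4, Theorem 1], this number is within total variation
$$2m\big(Q_2(q)+Q_3(q)/Q_2(q)\big)\le4m\max_xq_x$$
of a Poisson variable with mean $\binom m2Q_2(q)$. The same holds for $p$, and the two means differ by at most $m^2/(8S^2)$. Hence $d_m(p,q)\le1/12+o(1)<1/4$.

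For the upper bound, let $\tau=c_0/\ln k\le1$. Suppose that $|S^{r-1}Q_r(q)-1|\le\tau$ for $r=2,3$. For $X\sim q$ we get $\mathbb E(Sq_X-1)^2\le3\tau$, so $\omega=\mathbb P(q_X<1/(2S))\le12\tau$. For small $c_0$,
$$H_1(q)\le\ln(2S)+\omega\ln(k/\omega)<\ln S+1.$$
Thus, for any $q$ with $H_1(q)\ge\ln S+1$, some $r\in\{2,3\}$ satisfies $|Q_r(q)-Q_r(p)|\ge\tau\bar Q/2$. Here $\bar Q=\max(Q_r(p),Q_r(q))\ge S^{1-r}$.

The fraction of $r$-subsets of the sample on which all draws agree is a function of the profile, with mean $Q_r$. For $m\ge S^{2/3}$, its variance under either distribution is at most
$$C\sum_{j=1}^r\frac{Q_{2r-j}}{m^j}\le C\sum_{j=1}^r\frac{\bar Q^{\,2-j/r}}{m^j}\le3C\,\bar Q^2\,\frac{S^{2/3}}m.$$
Chebyshev's inequality gives $d_m(p,q)\ge1/4$ once $m$ is a large constant multiple of $S^{2/3}/\tau^2$. ∎

Take $N=2$, $k=2S^2$ and $n=S^{10}$. Let $p_1$ be uniform on $S$ symbols and let $H_1(p_2)=\ln S+1$. By Theorem 3 and Section 6.1, the least value of $\bar R_\pi(n)$ over $n^{2/3}$-safe policies is $S^{2/3+o(1)}$, and $\pi^*$ attains this order. For comparison, the inequality $|H_1(p)-H_1(q)|\le\mathrm{TV}(p,q)\ln k+\ln2$ and Pinsker's inequality give $D_1\ge1/(C\ln^2k)$. The asymptotic term $\ln n/D_1$ is therefore only $O(\ln^3S)$.

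## A Appendix: Deferred Proofs

**Proof of Theorem 1.** Let $m\le n/2$, and let $q\in\mathcal F$ have $s(q)\ge s^*+\epsilon$. Compare the given instance with the one in which $q$ replaces $p_i$, renaming the symbols at random in both.

After a uniform renaming, the probability of a sequence depends only on its profile. The two laws of the first $m$ observations of bandit $i$ are therefore at total variation distance $d_m(p_i,q)$. The event $\{T^i_\pi(n)>m\}$ is determined by these observations, those of the other bandits, and the randomness of the policy. The last two are independent of the first and have the same law in both instances.

In the modified instance, each round not spent on $i$ costs at least $\epsilon$. Safety gives $\mathbb P(T^i_\pi(n)\le m)\le R/(\epsilon n/2)=1/2$ there. In the given instance, it follows that
$$\bar{\mathbb E}\,T^i_\pi(n)\ge(m+1)\big(\tfrac12-d_m(p_i,q)\big).\tag{11}$$

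For (3), we may assume $\mathbb M_{p_i}(s^*+\epsilon)\ge1$. Take $m=\min\{\mathbb M_{p_i}(s^*+\epsilon)-1,\lfloor n/2\rfloor\}$. By (2), some admissible $q$ has $d_m(p_i,q)<1/4$, and (11) applies.

For (4), take $m=\min\{M_i-1,\lfloor n/2\rfloor,\lfloor1/(8\eta)\rfloor\}$. Some $q\in\mathcal F$ with $s(q)\ge s^*$ has $d_m(p_i,q)<1/4$. The corresponding $q'$ has $d_m(p_i,q')\le1/4+m\eta\le3/8$. Apply (11) to $q'$. ∎

**Proof of Lemma 1.** The Chernoff exponent for either Poisson tail at a point $y$ is $y\ln(y/\lambda)-y+\lambda$. By $\ln v\le v-1$ with $v=\sqrt{\lambda/y}$, this is at least $(\sqrt y-\sqrt\lambda)^2$. That gives the bound $2e^{-\ell}$. If $\lambda\le1$, the event requires $Y\ge\ell$, which has probability at most $\lambda^\ell/\ell!\le\lambda e^{-\ell}$. ∎

**Proof of Lemma 2.** We use Hoeffding's inequality in the following form. A sum of independent terms, lying in intervals of half-lengths $r_x$, is within $(2\ell\sum r_x^2)^{1/2}$ of its mean except with probability $2e^{-\ell}$.

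The estimate $\hat S$ is unbiased, and $b_x^2\le32\kappa^2\ell c$. Its deviation bound is thus at most $8\kappa\ell\sqrt{cw}\le\kappa^2\ell\sqrt{cw}$.

On the complex disc $|\zeta-c_x|\le c_x/2$, the function $\varphi''$ is analytic and bounded by $\gamma/c$. Cauchy's estimates give, for $j\ge2$,
$$\frac{|\varphi^{(j)}(c_x)|}{j!}\,b_x^j\le\frac{\gamma b_x^2}{2c}\Big(\frac{2b_x}{c_x}\Big)^{j-2}\le16\gamma\kappa^2\ell\cdot500^{2-j}.$$
For ideal signs, $\mathbb E[b_x^j\xi^1_x\cdots\xi^j_x]=(\mu_x-c_x)^j$. Since $w\le e^{\ell/4}$ and $\sqrt V\ge\kappa$,
$$|\mathbb E\hat F-F(\mu)|\le17w\gamma\kappa^2\ell\cdot500^{1-\ell}\le\gamma\kappa\ell\sqrt V.$$
By (6), the summand of $\hat F$ for $x$ differs from $\varphi(c_x)$ by at most
$$r_x=4\gamma\kappa|c_x-c|\sqrt{2\ell/c}+17\gamma\kappa^2\ell.$$
Using $\kappa^2\ell w\le V$, we get $\sum r_x^2\le(64+578)\gamma^2\kappa^2\ell V$. The deviation bound is therefore at most $36\gamma\kappa\ell\sqrt V$. Adding the bias gives $37\gamma\kappa\ell\sqrt V\le\kappa^2\ell\sqrt V$. ∎

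**Proof of Lemma 3.** Put
$$g_y(\zeta)=e^{-\nu\beta\zeta}(1+\beta\zeta)^y=\sum_{j\ge0}g_{y,j}\zeta^j,$$
so that $P_{\nu(1+\beta u)}(y)=P_\nu(y)g_y(u)$. Let $\mathcal Y=\{y:|\sqrt y-\sqrt\nu|\le\sqrt\ell\}$. For $y\in\mathcal Y$ we have $|y-\nu|\le3\sqrt{\nu\ell}$ and $y\le4\nu$. Hence, for complex $|\zeta|\le10$,
$$|\ln g_y(\zeta)|\le|y-\nu|\beta|\zeta|+y\beta^2|\zeta|^2\le0.04.$$
So $1/2\le|g_y|\le2$ on this disc, $g_{y,0}=1$, and $|g_{y,j}|\le2\cdot10^{-j}$.

For $\xi\in\{-1,1\}^\ell$, define
$$K_0(y\mid\xi)=P_\nu(y)\,\mathbf 1\{y\in\mathcal Y\}\sum_{j=0}^\ell g_{y,j}\,\xi_1\cdots\xi_j.$$
For $y\in\mathcal Y$ the sum is at least $1-2/9$, so $K_0\ge0$. Let $K(y\mid h)$ be the average of $K_0(y\mid\xi)$ over the vectors $\xi$ with $h$ positive entries.

Take independent signs of mean $u$. Given $h$, they are uniform over those vectors. For $y\in\mathcal Y$, therefore,
$$\mathbb E\,K(y\mid h)=P_\nu(y)\sum_{j\le\ell}g_{y,j}u^j.$$
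The omitted terms of the series sum in absolute value to at most $2\sum_{j>\ell}20^{-j}\le e^{-\ell}g_y(u)$. This proves the upper bound, which is trivial for $y\notin\mathcal Y$.

For the mass, note that
$$\sum_yP_\nu(y)g_y(\zeta)=1,\qquad\sum_yP_\nu(y)|g_y(\zeta)|^2=e^{\nu\beta^2|\zeta|^2}.$$
By Cauchy–Schwarz and Lemma 1, the entire function $f(\zeta)=1-\sum_{y\in\mathcal Y}P_\nu(y)g_y(\zeta)$ satisfies $|f(\zeta)|\le2e^{-\ell/2}$ for $|\zeta|\le10$. Its Taylor coefficients obey $|f_j|\le2e^{-\ell/2}10^{-j}$. For every $\xi$,
$$\sum_yK_0(y\mid\xi)=1-\sum_{j=0}^\ell f_j\,\xi_1\cdots\xi_j\ge1-3e^{-\ell/2}.$$
Averaging gives the same bound for $K$. ∎
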